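\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\def\Br{\operatorname{Br}}
\def\E{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact stability of branch points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The HDBSCAN algorithm reduces a data set to the branch points of its tree of clusters having at least $m$ elements. If a random sample is enlarged by an average of $t$ further random points, then the induced map of branch points is an isomorphism which preserves every merge height, outside of an event of probability at most $tm^{-1/2+o(1)}$. This holds for each density parameter, uniformly in the metric space, the distribution and the sample size. The exponent $1/2$ is optimal.
\end{abstract}

\section*{Introduction}

The subject of this paper is the effect of new data on the branch points of a density based cluster hierarchy. We show that, for random data, the branch points at which large clusters merge usually do not move at all.
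\medskip

A {\it data set} is a finite set $X$ with a metric $d$, where distinct points are allowed to have distance $0$. Distinct points $x,y$ are {\it neighbours} at scale $s \geq 0$ if $d(x,y) \leq s$. Fix a density parameter $k \geq 0$. The vertices of the degree Rips complex $L_{s,k}(X)$ are the points of $X$ having at least $k$ neighbours in $X$, and its simplices are the sets of mutually neighbouring vertices. A {\it cluster} of $X$ at scale $s$ is the vertex set of a path component of this complex.

Fix also a size $m$, and say that a cluster is {\it large} if it has at least $m$ points. Let $\Gamma_{k,m}(X)$ be the set of pairs $(s,A)$ with $A$ a large cluster at scale $s$. This is a tree, with $(s,A) \leq (s',A')$ if $s \leq s'$ and $A \subset A'$. Up to conventions about ties, it is the condensed tree of the HDBSCAN algorithm, for minimum cluster size $m$ \cite{CMS}, \cite{MH}.

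A {\it leaf} of $\Gamma_{k,m}(X)$ is a minimal element. A {\it merge point} is an element $(s,A)$ with $s>0$ which has at least two elements below it at each scale slightly smaller than $s$. The leaves and merge points together form the tree $\Br_{k,m}(X)$ of {\it branch points}. For $m=1$ this is Jardine's branch point tree \cite{J}.

An inclusion $X \subset Y$ induces a map $i: \Gamma_{k,m}(X) \to \Gamma_{k,m}(Y)$, which takes a cluster to the cluster of $Y$ that contains it at the same scale. Following \cite{J}, define
\begin{equation*}
  i_{\ast}: \Br_{k,m}(X) \to \Br_{k,m}(Y)
\end{equation*}
by letting $i_{\ast}(a)$ be the largest branch point below $i(a)$.
\medskip

The stability theorem of \cite{J} says, for $m=1$, that $i_{\ast}$ has an inverse up to homotopy and a shift of scale. The shift is governed by a Hausdorff distance between configuration spaces, and least upper bounds are preserved up to homotopy. The theorems of Carlsson and M\'emoli \cite{CM}, Blumberg and Lesnick \cite{BL} and Rolle and Scoccola \cite{RS} also produce interleavings; the last two shift the density parameter as well, and \cite{RS} treats pruning by size.

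An interleaving allows branch points to be created, destroyed and reordered. Further, the Hausdorff distance due to a single new point is at least its distance from $X$, and in high dimensions this can be comparable to the scales of all of the branch points. We ask for a much stronger conclusion. Say that the inclusion $X \subset Y$ is {\it exact} if
\begin{itemize}
\item[1)] the map $i$ is injective, so that at no scale are two large clusters of $X$ joined in $Y$, and
\item[2)] the map $i_{\ast}$ is an isomorphism of posets, and $i_{\ast}(a)=i(a)$ for all merge points $a$.
\end{itemize}
In that case the two trees have the same shape and the same merge heights, and $i_{\ast}$ preserves least upper bounds strictly. The only scales that can change are those of the leaves, which may start earlier.

Exactness can fail for almost all deletions of a point. If $k=0$ and $Y = \{1,2, \dots ,N\} \subset \mathbb{R}$, then removal of any point other than the first $m$ or the last $m$ creates a merge point. The main result says that random samples do not behave in this way.
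\medskip

A {\it sample pair} $X \subset Y$ is a random inclusion of one of the following two kinds.
\begin{itemize}
\item[a)] The points of an arbitrary data set $U$ receive independent uniform labels in $[0,1]$. Numbers $p \leq p' \leq 1/2$ are given, and $X$ and $Y$ consist of the points with labels at most $p$ and $p'$, respectively.
\item[b)] The sets $X$ and $Y-X$ are independent samples from an arbitrary Borel probability measure on a separable metric space, with independent Poisson sizes.
\end{itemize}
In both cases, write $t$ for the expected size of $Y-X$.

\begin{theorem}\label{th 1}
Suppose that $X \subset Y$ is a sample pair, and that $k \geq 0$ and $m \geq 2$. The probability that the inclusion is not exact is at most
\begin{equation}\label{eq 1}
  C_{q}\,(k+1)^{2}(\log m)^{q+3}\, \frac{t}{m^{1/2}},
\end{equation}
where $C_{q}$ depends only on $q$. One can always take $q = \max(1,k-1)$, and for data in a normed space of dimension $n$ one can take $q=3^{n}$ for all $k$. This probability is also at most
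\begin{equation}\label{eq 2}
  C\,(k+1)^{6}(\log m)^{8}\, \frac{t}{m^{1/8}}
\end{equation}
in every metric space, where $C$ is an absolute constant.
\end{theorem}

The size of the sample does not appear in these bounds. No density is assumed to exist, and clusters need not be well separated. The bound (\ref{eq 2}) shows that a cluster size which is polynomial in $k$ and $t$ is enough for exactness, in all dimensions at once.

\begin{theorem}\label{th 2}
Suppose that $m>k$, $m \geq 2$ and $t>0$. The supremum, over sample pairs with $\E\vert Y-X \vert = t$, of the probability that $X \subset Y$ is not exact is at least $1-e^{-t/(2\sqrt{m})}$.
\end{theorem}

Thus, for each fixed $k$, the number of new points that the tree $\Br_{k,m}$ can be guaranteed to absorb is $m^{1/2+o(1)}$.
\medskip

Statistical results on cluster trees, such as \cite{CDKL} and \cite{RSNW}, assume a density on $\mathbb{R}^{n}$ and have approximate conclusions. Mazumder, Roy and Rathore \cite{MRR} study exact preservation of single linkage merge heights under sparse edits of the distances. Their bounds are deterministic and depend on the data, and they show that one edit can change quadratically many pairwise heights.

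The closest relatives of Theorem \ref{th 1} are in percolation theory. A failure of injectivity is a ``two-arm'' event, and the idea of controlling such events by fluctuations in the exploration of a cluster is due to Aizenman, Kesten and Newman \cite{AKN}. Hutchcroft \cite{H} obtains a bound of order $m^{-1/2}$ for bond percolation on unimodular transitive graphs, and Chatterjee and Sen \cite{CS} use two-arm estimates to control perturbations of Euclidean minimal spanning trees. These estimates concern a single value of the percolation parameter, in a homogeneous space.

Here, all scales must be treated at the same time, and there is no symmetry. Also, one point can raise several others to density $k$, and these can lie in unrelated parts of a cluster. Section 2 deals with this last problem. It uses an identity of O'Donnell and Servedio \cite{OS}, and a count of successive pivotal points which is in the spirit of Menshikov's argument \cite{M}.

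Section 1 reduces exactness to two numerical estimates, which are proved in Section 3. The theorems are derived in Section 4.

\section{Leaves and upper bounds}

Write $\Gamma(X) = \Gamma_{k,m}(X)$, and let $\ell(X)$ be its number of leaves. Write $[x]_{s,X}$ for the cluster of $X$ which contains $x$ at scale $s$; this set is empty if $x$ is not a vertex of $L_{s,k}(X)$.

The complex $L_{s,k}(X)$ is constant on the intervals $[s,s')$ between consecutive distances, so every element of $\Gamma(X)$ is above a leaf. The elements above $(s,A)$ form a chain, with one member at each scale $s' \geq s$. Elements whose clusters meet are comparable, so the leaves have disjoint clusters.

Non-empty finite subsets of $\Gamma(X)$ have least upper bounds, as in \cite{J}. The merge points are the least upper bounds of sets of two or more leaves. In effect, such leaves are not yet joined just below their least upper bound, while a merge point is the least upper bound of two leaves which lie under different elements just below it. The largest branch point below an element is therefore the least upper bound of the leaves below it.

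\begin{lemma}\label{lem 3}
Suppose that $i: \Gamma(X) \to \Gamma(Y)$ is injective. Then $\ell(X) \leq \ell(Y)$, with equality if and only if $X \subset Y$ is exact.
\end{lemma}

\begin{proof}
If $i(a),i(b) \leq c$, then the elements above $a$ and $b$ at the scale of $c$ have the same image, and so they coincide. It follows that $i$ reflects the ordering and preserves least upper bounds. The images of distinct leaves are incomparable, so they have disjoint non-empty sets of leaves below them. Thus $\ell(X) \leq \ell(Y)$. Exactness plainly implies equality.

Suppose that $\ell(X)=\ell(Y)$. Then for each leaf $a$ there is just one leaf $a^{\ast} \leq i(a)$, and $a \mapsto a^{\ast} = i_{\ast}(a)$ is a bijection on leaves. If $c \geq a^{\ast}$ has two or more leaves below it, then $c \geq i(a)$, since these two elements are comparable. For any set of two or more leaves $a_{j}$ we therefore have the identities
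\begin{equation*}
  \cup_{j}\, a_{j}^{\ast} = \cup_{j}\, i(a_{j}) = i(\cup_{j}\, a_{j})
\end{equation*}
of least upper bounds. Thus $i$ restricts to a bijection on merge points, where it agrees with $i_{\ast}$. Finally, for a leaf $a$ and a merge point $b$, the relations $a \leq b$, $i(a) \leq i(b)$ and $a^{\ast} \leq i(b)$ are equivalent.
\end{proof}

It follows that composites of exact inclusions are exact.
\medskip

Suppose that each $x \in Y$ has a weight $w(x) \geq 1$, and let $w(A)$ be the total weight of a subset $A$. Say that $z \in Y$ {\it delays} the pair $(x,M)$ if there is a scale $s$ such that
\begin{equation*}
  w([x]_{s,Y}) \geq M \quad \text{and} \quad w([x]_{s,Y-z}) \leq 4M/5.
\end{equation*}
Give $Y \times [m,\infty)$ the measure $w \times M^{-2}dM$, and let $\delta(z)$ be the measure of the set of pairs which are delayed by $z$.

\begin{lemma}\label{lem 4}
The number
\begin{equation*}
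  \ell(Y) - \ell(Y-z) + 23\,\delta(z)
\end{equation*}
is non-negative, and it is at least $1$ if $Y-z \subset Y$ is not exact.
\end{lemma}

\begin{proof}
Write $X = Y-z$. By Lemma \ref{lem 3}, we can assume that $i$ is not injective.

Suppose that $A$ is a large cluster of $X$ whose image has weight at least $\frac{3}{2}w(A)$. Then $z$ delays all pairs in the {\it box}
\begin{equation*}
  A \times [\tfrac{5}{4}w(A), \tfrac{3}{2}w(A)],
\end{equation*}
which has measure $2/15$. This applies to the lighter of two large clusters with the same image, so $8\delta(z) \geq 1$. It remains to show that $\ell(X) - \ell(Y) \leq 15\delta(z)$.

List the leaves $a_{j} = (s_{j},A_{j})$ of $\Gamma(X)$ in order of increasing scale. Say that $a_{j}$ is {\it lost} if $i(a_{j}) \geq i(a_{h})$ for some $h<j$. The other leaves have pairwise incomparable images, so at least $\ell(X)-\ell(Y)$ leaves are lost.

If $a_{j}$ is lost, then some large cluster of $X$ at scale $s_{j}$, other than $A_{j}$, has the same image as $A_{j}$: take the cluster which contains $A_{h}$. Let $A'_{j}$ be the heaviest such cluster.
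\smallskip

\noindent
1)\ If $w(A'_{j}) \geq w(A_{j})/2$, assign the box of $A_{j}$ to $a_{j}$. These boxes are disjoint, because the sets $A_{j}$ are disjoint.
\smallskip

\noindent
2)\ Otherwise, assign the box of $A'_{j}$. Suppose that $j<l$ are of this type, and that $A'_{j}$ meets $A'_{l}$. Then $i(a_{j}) \leq i(a_{l})$, so the cluster containing $A_{j}$ at scale $s_{l}$ was a candidate for $A'_{l}$. Thus $w(A'_{l}) \geq w(A_{j}) > 2w(A'_{j})$, and these boxes are disjoint too.
\smallskip

There are therefore at most $15\delta(z)/2$ lost leaves of each type.
\end{proof}

\section{Switching graphs}

We often read independent random bits one at a time, with each choice of bit depending on the earlier answers. Conditional on the answers, the unread bits keep their original distribution. We also use Hoeffding's inequality in its maximal form: some partial sum of $\rho$ independent fair signs reaches $a \geq 0$ with probability at most $e^{-a^{2}/2\rho}$. In particular, the probability that at most $\rho/4$ out of $\rho$ fair bits are equal to $1$ is at most $e^{-\rho/8}$.
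\medskip

A {\it switching graph} is a finite graph $G$ with disjoint sets of vertices $G_{z}$, indexed by a finite set $V$ of {\it switches}. A subset $\omega \subset V$ specifies the switches that are {\it on}, and $G(\omega)$ is the result of deleting the sets $G_{z}$ with $z \notin \omega$. The subset $\omega$ is uniformly random unless otherwise stated.

Write $[u]_{\omega}$ for the component of $u$ in $G(\omega)$, which is empty if $u$ has been deleted. Let $Q(u,\omega)$ be the set of switches $z$ such that $G_{z}$ contains $u$, a vertex of $[u]_{\omega}$, or a neighbour of such a vertex. This set increases with $\omega$. The {\it search from $u$} builds $[u]_{\omega}$ one vertex at a time by a fixed rule, and reads a switch when it first meets one of its vertices. It reads precisely the set $Q(u,\omega)$. The number
\begin{equation*}
  b(u,\omega) = \vert Q(u,\omega) \cap \omega \vert
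\end{equation*}
counts the sets $G_{z}$ which meet $[u]_{\omega}$.

The first lemma is the argument of \cite{OS}.

\begin{lemma}\label{lem 5}
Suppose that the switches in a set $R$ are fixed, and that the others are on independently with probability $p$. Suppose that $f(\omega) \in \{0,1\}$ is increasing, and is determined by a procedure which reads a random set $Q$ of switches outside $R$. Let $J$ be the number of $z \notin R$ with $f(\omega) > f(\omega - z)$, and put $h = \sum_{z \in Q}(1_{\omega}(z)-p)$. Then
\begin{equation*}
  (1-p)\,\E J = \E (fh).
\end{equation*}
If $\vert Q \vert \leq \kappa$ always, and $1/4 \leq p \leq 1/2$, then $\frac{d}{dp}\E f \leq 3\sqrt{\kappa}$.
\end{lemma}

\begin{proof}
The answers determine $f$, so $\E(fh)$ does not change if the sum $h$ is extended to all $z \notin R$. The term for $z$ is then $1-p$ times the probability that $f(\omega) > f(\omega-z)$. For the second claim, $p\frac{d}{dp}\E f = \E J$ by Russo's formula, and $\E h^{2} \leq p(1-p)\kappa$. Apply the Cauchy-Schwarz inequality.
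\end{proof}

Suppose that $b \geq 1$. A {\it $(u,b)$-chain} of length $r$ is a sequence of switches $z_{1}, \dots ,z_{r}$ such that
\begin{equation*}
  b(u,\omega - z_{j}) < b \leq b(u,\omega) \quad \text{and} \quad z_{j+1} \notin Q(u,\omega - z_{j})
\end{equation*}
for all relevant $j$. Let $F_{r}(u,b)$ be the number of such chains.

\begin{lemma}\label{lem 6}
In every switching graph, $\E F_{r}(u,b) \leq (1+2\sqrt{rb\log b})^{r}$.
\end{lemma}

\begin{proof}
Suppress $u$, and put $\Lambda = 2\sqrt{rb\log b}$. Let $f$ be the indicator of the event $b(\omega) \geq b$, and set $F_{0}=f$. The function $f$ is determined by stopping the search once it has found $b$ switches which are on.

Say that $z_{1}, \dots ,z_{l}$ is a {\it prechain} if
\begin{equation*}
  z_{j} \in \omega \cap Q(\omega - z_{j}), \quad f(\omega - z_{j})=0, \quad z_{j+1} \notin Q(\omega - z_{j})
\end{equation*}
for all relevant $j$. A chain is the same thing as a prechain with $f(\omega)=1$. The searches for $\omega$ and $\omega - z_{j}$ agree until $z_{j}$ is read, so each entry of a prechain is read by the stopped search for $\omega$, and is on. There are therefore at most $b^{l}$ prechains of length $l$.

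Fix a sequence $z_{1}, \dots ,z_{l}$ with $l<r$. Read these switches, and run the searches for all of the sets $\omega - z_{j}$. This decides whether the sequence is a prechain. If it is, then
\begin{equation*}
  Q(\omega - z_{j}) = Q(\omega - z_{j} - z_{j+1}) \subset Q(\omega - z_{j+1}),
\end{equation*}
so the set which has been read is $R = Q(\omega - z_{l})$ (or is empty, if $l=0$).

Condition on these answers and apply Lemma \ref{lem 5} with $p=1/2$. The number $J$ counts the extensions of the prechain to a chain of length $l+1$. The sum of signs $2h$ is at most $b$, and if it is positive then it has fewer than $2b$ terms. It therefore exceeds $\Lambda$ with probability at most $e^{-\Lambda^{2}/4b} = b^{-r}$. Thus, conditionally,
\begin{equation*}
  \E J = \E(f \cdot 2h) \leq \Lambda\, \E f + b^{1-r}.
\end{equation*}
Sum over all sequences to obtain $\E F_{l+1} \leq \Lambda\, \E F_{l} + 1$. The result follows by induction.
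\end{proof}

Suppose that $S$ is a component of $G(\omega)$. The {\it sites} of $z$ in $S$ are the components of the graph on $G_{z} \cap S$. Say that $z$ {\it separates} $u,v \in S$ if no component of $G(\omega - z)$ contains both of them. Let $\sigma_{l}(S)$ be the maximum, over $u,v \in S$, of the number of switches which separate $u,v$ and have at most $l$ sites in $S$. Then $\sigma_{0}(S)=0$.

The next lemma is deterministic. It says that many separating switches must either form many chains, or have fewer sites in some smaller component.

\begin{lemma}\label{lem 7}
Suppose that $S=[y]_{\omega}$, $b = b(y,\omega) \geq 1$ and $F_{r}(y,b) \leq a^{r}$, where $a \geq 0$. Suppose that $\sigma_{l-1}(S') \leq \tau$ whenever $G_{z}$ meets $S$ and $S' \subset S$ is a component of $G(\omega - z)$. Then
\begin{equation*}
  \sigma_{l}(S) \leq 2r(a+1+(l+1)\tau).
\end{equation*}
\end{lemma}

\begin{proof}
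A switch which separates two vertices must separate one of them from $y$. There is therefore a vertex $v \in S$ and a set $P$ of at least $\sigma_{l}(S)/2$ switches which separate $y,v$ and have at most $l$ sites in $S$. Each $z \in P$ satisfies $b(y,\omega - z)<b$.

Collapse each site of each member of $P$ to a point, choose a simple path from $y$ to $v$ in the quotient of $S$, and lift it. The result is a path $\gamma$ which meets each of these sites in at most one interval. Every $G_{z}$ with $z \in P$ meets $\gamma$. Order $P$ by the position of the last vertex of $\gamma$ in $G_{z}$.

Fix $z \in P$. We claim that at most $(l+1)\tau$ switches $z'>z$ belong to $Q(y,\omega - z)$. For such a switch, $G_{z'}$ meets $[y]_{\omega - z}$. It also meets $[v]_{\omega - z}$, because $z'>z$. These components are different, and each site of $z'$ lies in a single component of $G(\omega - z)$. Thus $z'$ has at most $l-1$ sites in each component $S' \subset S$ of $G(\omega - z)$.

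Deletion of $G_{z}$ breaks $\gamma$ into at most $l+1$ segments. The switch $z'$ separates the end points of one of these segments in $G(\omega - z)$. Otherwise, we could reroute all segments around $G_{z'}$, and so join $y$ to $v$ in $G(\omega - z')$. Each segment accounts for at most $\tau$ switches $z'$, and the claim follows.

Now divide $P$ into $r$ consecutive blocks, each of size at least $\vert P \vert/r - 1$. Choose $z_{1}, \dots ,z_{r}$ from successive blocks, with $z_{j+1} \notin Q(y,\omega - z_{j})$. Every such sequence is a $(y,b)$-chain, and there are at least $\vert P \vert/r - 1 - (l+1)\tau$ choices at each step. This number is therefore at most $a$.
\end{proof}

The remaining lemma is needed only for the bound (\ref{eq 2}). It has a weaker exponent, but it avoids the induction on the number of sites.

\begin{lemma}\label{lem 8}
Suppose that each set $G_{z}$, together with its neighbours, has at most $\Delta$ vertices. Fix a vertex $y$ and integers $b,r \geq 1$, and put
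\begin{equation*}
  T = 240\,r^{2}\Delta^{2}b^{7/8}.
\end{equation*}
The probability that $b(y,\omega)=b$ and some pair of vertices of $[y]_{\omega}$ is separated by more than $T$ switches is at most $2e^{-r}$.
\end{lemma}

\begin{proof}
We can assume that $b \geq 2$. Put $\kappa = \lceil \sqrt{b}\, \rceil$ and $\epsilon = b^{-3/8}/2$. Say that a component $[u]_{\omega'}$ is {\it big} if $\vert Q(u,\omega') \vert \geq \kappa$. Big components are non-empty.

Mark each member of $\omega$ independently with probability $\epsilon$. For $R \subset V$, let $\omega_{R}$ be the result of turning off the marked switches outside $R$.

For a switch $z$, consider the increasing conditions
\begin{center}
``the component of $u$ is big'', \quad ``the component of $u$ is big or contains $u'$\,'',
\end{center}
where $u,u' \notin G_{z}$ are neighbours of $G_{z}$. There are at most $\Delta^{2}$ of them, and each is decided by the first $\kappa$ readings of the search from $u$. Say that $z \in R$ is {\it fragile over $R$} if one of these conditions holds for $\omega - z$ and fails for $\omega_{R} - z$. This can be tested by reading at most $2\Delta\kappa$ switches, with their marks. Given the states and marks on $R$, its probability is at most $2\Delta^{2}\epsilon\sqrt{\kappa}$, by Lemma \ref{lem 5} for $(1-\epsilon)/2 \leq p \leq 1/2$.

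Let $z_{1},z_{2}, \dots$ be the members of $\omega$ in the order that they are found by the search from $y$, and let $R_{j}$ be the set of switches which it has read up to and including $z_{j}$. Given indices $j_{1} < \dots < j_{r} \leq b$, run this search, reading marks as well. At each $z_{j_{l}}$, pause to test whether it is fragile over the set of all switches read so far, including those read in earlier tests. The sequence of indices {\it succeeds} if each $z_{j_{l}}$ exists, was not read in an earlier test, is marked, and is fragile. Each step has conditional probability at most $2\Delta^{2}\epsilon^{2}\sqrt{\kappa}$, so the expected number of successful sequences is at most
\begin{equation}\label{eq 3}
  (2b\Delta^{2}\epsilon^{2}\sqrt{\kappa})^{r} \leq (\Delta^{2}\sqrt{b})^{r}.
\end{equation}

The probability that $b(y,\omega)=b$ and $\vert Q(y,\omega) \vert > 12rb$ is at most $e^{-r}$. Suppose then that $b(y,\omega)=b$ and $\vert Q(y,\omega) \vert \leq 12rb$, and that more than $T$ switches separate vertices $v,v'$ of $S=[y]_{\omega}$.

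Say that such a switch $z$ is {\it proper} if $[v]_{\omega - z}$ and $[v']_{\omega - z}$ are big. An improper one is among the first $\kappa$ switches read by the search in $G(\omega)$ from $v$ or from $v'$, so at least $T/2$ are proper. By Chebyshev's inequality, with conditional probability at least $1/2$ there are at least $\epsilon T/4$ marked proper switches. In that case, divide $\{1, \dots ,b\}$ into $r$ intervals, each containing the indices of at least
\begin{equation*}
  \epsilon T/4r - 1 = 30r\Delta^{2}\sqrt{b} - 1
\end{equation*}
of them.

Suppose that indices have been chosen successfully from the first $l-1$ intervals. The set $R'$ which was read by their tests has at most $4r\Delta\sqrt{b}$ elements. The sets $\omega^{j} = \omega_{R_{j} \cup R'}$ increase with $j$, where $R_{0}$ is empty. Suppose that $z=z_{j} \notin R'$ is marked and proper, but is not fragile over $R_{j} \cup R'$. Then $\omega^{j-1} = \omega^{j} - z$.

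Since $z$ is proper, there is a path in $S$ between two different big components of $G(\omega - z)$, whose interior lies in $G_{z}$ and in components which are not big. The vertices at which it enters and leaves these components are neighbours of $G_{z}$. Since $z$ is not fragile, the two ends of the path are in big components of $G(\omega^{j-1})$, and each passage through an intermediate component can be replaced by a path in $G(\omega^{j-1})$. Thus two different big components of $G(\omega^{j-1})$ inside $S$ are joined in $G(\omega^{j})$.

The big components inside $S$ of all graphs $G(\omega^{j})$ form a forest under inclusion, so the number of these joining steps is at most the number of its minimal members. The minimal members are disjoint. Each of them has at least $\kappa$ switches of $Q(y,\omega)$ in its set $Q$, and a switch occurs for at most $\Delta$ of them. There are therefore at most $12r\Delta\sqrt{b}$ joining steps.

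This leaves at least $12\Delta^{2}\sqrt{b}$ successful choices in the next interval, and so there are at least $(12\Delta^{2}\sqrt{b})^{r}$ successful sequences. By (\ref{eq 3}) and Markov's inequality, the event under discussion has probability at most $2 \cdot 12^{-r} \leq e^{-r}$.
\end{proof}

\section{Clusters of a random subset}

In this section, $U$ is a data set with $N$ points and $Y$ is a uniformly random subset of $U$. Write $B_{s}(A)$ for the set of points of $U$ within distance $s$ of $A$. Ties between nearest points are broken by a fixed ordering of $U$, and if too few points are available then we take all of them.

For $y \in Y$, let $H(y)$ consist of $y$ and its $k$ nearest other points in $Y$.

\begin{itemize}
\item[F1)] Suppose that $Y'$ is $Y$ or $Y-z$, that $S$ is a cluster of $Y'$ at scale $s$, and that $y \in Y' \cap B_{s}(S)$. Then $H(y)$ meets $S$.
\end{itemize}
Indeed, if $y \notin S$ then $y$ is not a vertex of $L_{s,k}(Y')$. It then has at most $k$ neighbours in $Y$, and these are all in $H(y)$.

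The {\it footprint} of a cluster $S$ of a subset $Y' \subset U$ at scale $s$ is the set
\begin{equation*}
  R = B_{s}(Y' \cap B_{s}(S)).
\end{equation*}
It contains $B_{s}(S)$, and has the following properties.
\begin{itemize}
\item[F2)] $\vert Y' \cap R \vert \leq (k+1)\vert Y' \cap B_{s}(S) \vert$.
\item[F3)] If $Y'$ is altered outside $R$, then $S$ remains a cluster, with the same footprint and the same subclusters at smaller scales.
\item[F4)] For each $x \in U$ there is a procedure which reads the memberships of the points of $U$ in $Y'$ one at a time, such that the footprint of each cluster containing $x$ is an initial segment of the list of points read.
\end{itemize}
The first two follow from the definitions. For F4), go through the distances $s$ of $U$ in increasing order. At each of them, read $B_{s}(x)$. If $x$ is a vertex, grow its cluster by reading $B_{s}(y)$ for every $y \in Y'$ which neighbours the part already found. Footprints increase with $s$, so the set that has been read at the end of this stage is the current footprint. Call this procedure the {\it exploration} from $x$.

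\begin{lemma}\label{lem 9}
Suppose that $m \geq 3$. Then
\begin{equation*}
  \E \sum_{z \in Y} (\ell(Y) - \ell(Y-z)) \leq C(k+1)^{2}N\sqrt{\log m/m}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $h(R) = \vert R \cap Y \vert - \vert R-Y \vert$. The left side is $\E(\ell(Y)h(U))$, as one sees by pairing $Y$ with $Y-z$ for each $z$. By F3), this is the expected sum of the numbers $h(R)$ over the footprints $R$ of the leaves.

A footprint of a leaf has size $\rho \geq m$. If $0 \leq h(R) \leq \sqrt{6\rho\log\rho}$, then $\rho \leq 2\vert Y \cap R \vert$, and so
\begin{equation*}
  h(R) \leq 2\vert Y \cap R \vert \sqrt{6\log m/m}.
\end{equation*}
The leaves have disjoint clusters, so the numbers $\vert Y \cap R \vert$ add up to at most $(k+1)^{2}N$, by F1) and F2). By F4) and Hoeffding's inequality, the leaves with $h(R) > \sqrt{6\rho\log\rho}$ contribute at most $N\sum_{\rho \geq m} \rho \cdot \rho^{-3} \leq 2N/m$ to the expectation.
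\end{proof}

We now choose the weights for Lemma \ref{lem 4}. For $j \geq 1$ put $D_{j} = 2^{j}(k+1)$, and let $I_{j}(x)$ consist of $x$ and its $D_{j}-1$ nearest other points in $U$. Greedy colouring gives a function $c_{j}: U \to \{1,2, \dots\}$ which is injective on each set $I_{j}(x)$, and satisfies
\begin{equation*}
  c_{j}(z) \leq D_{j} \cdot \vert \{x : z \in I_{j}(x)\} \vert.
\end{equation*}
Thus $\sum_{z} c_{j}(z) \leq D_{j}^{2}N$. These colourings do not depend on $Y$ or on the scale. Set
\begin{equation*}
  \lambda(z) = 1 + \sum_{j \geq 1} \frac{c_{j}(z)}{2^{j}D_{j}^{2}} \qquad \text{and} \qquad w(x) = \sum_{y \in Y,\ x \in H(y)} \lambda(y).
\end{equation*}
Then $w \geq 1$ on $Y$, and $w(Y) \leq 2(k+1)N$. If $S$ is a cluster of $Y' = Y-z$ at scale $s$, then F1) implies that
\begin{equation}\label{eq 4}
  \vert Y' \cap B_{s}(S) \vert \leq w(S) \quad \text{and} \quad \sum_{y \in Y' \cap B_{s}(S)} c_{j}(y) \leq 8^{j}(k+1)^{2}w(S).
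\end{equation}

Suppose that $S$ is a cluster of a data set $Y'$ at scale $s$. Say that $z \in Y'$ {\it supports} $x \in S$ if $x$ is not a vertex of $L_{s,k}(Y'-z)$. In that case $z \in B_{s}(x)$, and each $x$ is supported by at most $k+1$ points. The {\it sites} of $z$ in $S$ are the components of the neighbour graph on the points of $S$ that it supports. Say that $z$ {\it separates} $u,v \in S$ if no cluster of $Y'-z$ at scale $s$ contains both of them.

A vertex $z$ of $L_{s,k}(Y')$ has at most one site in $S$, since it supports itself and neighbours all other points that it supports. Any other $z$ has fewer than $k$ neighbours in $Y'$. Representatives of distinct sites are more than $s$ apart, and lie within $s$ of $z$. Thus the condition
\begin{equation}\label{eq 5}
  \text{no point has more than $q$ sites in a cluster of a subset of $U$}
\end{equation}
always holds with $q = \max(1,k-1)$. It holds with $q=3^{n}$ in a normed space of dimension $n$, by comparison of volumes.
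\medskip

Fix an integer $q \geq 1$, and a number $M \geq k+1$ which is larger than a suitable constant $M_{q}$. Put
\begin{equation*}
  K = \lceil M \rceil^{4}, \qquad r = \lceil 10q\log K \rceil,
\end{equation*}
and choose $j$ with $8r \leq 2^{j} < 16r$. Write $D=D_{j}$ and $I=I_{j}$, and use the colouring $c_{j}$. The constant $M_{q}$ is chosen so that
\begin{equation}\label{eq 6}
  8^{j}(k+1)^{2}M \leq K.
\end{equation}

Switching graphs arise in the following way. Fix a scale $s$ and a set $V \subset U$ of points of one colour, and condition on $Y-V$. Say that $x$ is {\it active} for a set $Y'$ if $x \in Y'$, and either $x$ has at least $k$ neighbours in $Y'$ or $\vert B_{s}(x) \vert > D$. If $\vert B_{s}(x) \vert \leq D$, then $B_{s}(x) \subset I(x)$ contains at most one point of $V$. In all cases, the activity of $x$ depends on the membership of at most one point of $V$.

Let $G$ be the neighbour graph on the points which are active for $Y \cup V$, and for $z \in V$ let $G_{z}$ consist of those which are not active for $(Y \cup V)-z$. This is a switching graph. The set $\omega = Y \cap V$ is uniformly random, and $G(\omega)$ is the graph of points which are active for $Y$.

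Say that $x$ is {\it thin} if $\vert I(x) \vert = D$ and $\vert I(x) \cap Y \vert \leq D/4$. This has probability at most $e^{-D/8} \leq e^{-r}$. A point which is not thin and has $\vert B_{s}(x) \vert > D$ has at least $k+2$ neighbours in $Y$. Say that a cluster $S$ of $Y$ is {\it regular} if $Y \cap B_{s}(S)$ has no thin points. For a regular cluster, the active points in $B_{s}(S)$ are just the vertices of the degree Rips complex, and this remains so after deleting one or two points of $Y$. It follows that $S$ is a component of $G(\omega)$, and that the two definitions of sites and of separation agree for members of $V$. The same is true for the clusters $S' \subset S$ of $Y-z$, for $z \in \omega$.
\medskip

The number of scales grows with $N$, so we cannot afford a union bound over all of them. A {\it state} of $Y$ is a pair $(s,S)$ such that $S$ is a cluster at scale $s$ whose footprint has at most $K$ points, and $s = d(y,y')$ for some $y \in S$ and $y' \in U$. Such a point $y$ is a {\it root} of the state.

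Every cluster $S$ with a footprint of size at most $K$ determines a state: lower its scale to the nearest distance $d(y,y')$ with $y \in S$. The neighbours of the points of $S$ do not change, so neither do sites or separating points.

A point belongs to at most $K^{2}$ states, since all of their scales are distances within the footprint of the last one. For a given root $y$, the scale is one of at most $K$ numbers which do not depend on $Y$, namely the distances $s=d(y,y')$ with $\vert B_{s}(y) \vert \leq K$.

Let $b_{c}(S)$ be the number of points of colour $c$ which have a site in $S$. Put
\begin{equation*}
  T_{0}=0, \qquad T_{l} = 2r(10r + (l+1)T_{l-1}),
\end{equation*}
so that $T_{q} \leq C_{q}r^{q+1}$. Say that a state is {\it $l$-bad} if, for some $c \leq K$, some pair of its points is separated by more than $T_{l}\,b_{c}(S)^{1/2}$ points of colour $c$ having at most $l$ sites in $S$. Say that it is {\it wild} if, for some $c \leq K$, some pair is separated by more than $240r^{2}D^{4}\,b_{c}(S)^{7/8}$ points of colour $c$ having at least two sites in $S$.

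\begin{lemma}\label{lem 10}
The expected numbers of $q$-bad states and of wild states are each at most $NK^{-4}$.
\end{lemma}

\begin{proof}
Let $\beta_{l}$ be the expected number of $l$-bad states, so that $\beta_{0}=0$. Suppose that $(s,S)$ is $l$-bad for the colour $c$, with root $y$. Put $b=b_{c}(S)$, so that $1 \leq b \leq K$. Form the switching graph for the set $V$ of all points of colour $c$. One of the following holds:
\begin{itemize}
\item[1)] $S$ is not regular;
\item[2)] $F_{r}(y,b) > (9r\sqrt{b})^{r}$;
\item[3)] there is a point $z$ with a site in $S$, and a cluster $S' \subset S$ of $Y-z$ at scale $s$, which determines an $(l-1)$-bad state of $Y-z$.
\end{itemize}
Otherwise, Lemma \ref{lem 7} applies with $a = 9r\sqrt{b}$ and $\tau = T_{l-1}\sqrt{b}$, since $b_{c}(S') \leq b$ and the footprint of $S'$ is contained in that of $S$. It gives $\sigma_{l}(S) \leq T_{l}\sqrt{b}$, which is a contradiction.

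By F1), each thin point of $Y$ accounts for at most $(k+1)K^{2}$ states of the first kind. Their expected number is at most $NK^{3}e^{-r}$.

For the second kind, there are at most $NK^{3}$ choices of $(y,s,c,b)$, and $(y,s)$ determines the state. Since $\log b \leq r$, Lemma \ref{lem 6} gives $\E F_{r}(y,b) \leq (3r\sqrt{b})^{r}$. Each choice therefore has probability at most $3^{-r} \leq e^{-r}$.

For the third kind, send the triple $(Y,s,S)$ to the set $Y-z$ together with the state of $S'$. The set $S'$ is a proper subset of $S$, so $z$ is in its footprint at scale $s$, by F3). Thus $z$ is among the first $K$ points in the exploration of $Y-z$ from the least point of $S'$. Given $z$, there are at most $K^{2}$ states of $Y$ which contain $S'$. The fibres of this assignment therefore have at most $K^{3}$ elements. All subsets of $U$ are equally likely, so the expected number of states of this kind is at most $K^{3}\beta_{l-1}$.

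Thus $\beta_{l} \leq 2NK^{3}e^{-r} + K^{3}\beta_{l-1}$, and so
\begin{equation*}
  \beta_{q} \leq 2qNK^{3q}e^{-r} \leq NK^{-4}.
\end{equation*}

Now suppose that $z$ has at least two sites in a regular cluster. It is neither a vertex nor thin, so $\vert B_{s}(z) \vert \leq D$. Form the switching graph for the points $z$ of colour $c$ which satisfy this inequality. Each set $G_{z}$ is contained in $B_{s}(z)$, and consists of points $x$ with $\vert B_{s}(x) \vert \leq D$. Lemma \ref{lem 8} then applies with $\Delta = D^{2}$, for some $b \leq b_{c}(S)$. Count as for the first two kinds, to see that the expected number of wild states is at most $3NK^{3}e^{-r} \leq NK^{-4}$.
\end{proof}

Let $P(x)$ be the set of points $z \in Y$ which delay $(x,M)$, and write
\begin{equation*}
  \Sigma(M) = \E \sum_{x \in Y} w(x)\vert P(x) \vert.
\end{equation*}

\begin{lemma}\label{lem 11}
If (\ref{eq 5}) holds and $M \geq \max(k+1,M_{q})$, then
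\begin{equation*}
  \Sigma(M) \leq C_{q}(k+1)^{2}(\log M)^{q+3}M^{1/2}N.
\end{equation*}
For every data set $U$, if $M \geq \max(k+1,M_{1})$ then
\begin{equation*}
  \Sigma(M) \leq C(k+1)^{6}(\log M)^{8}M^{7/8}N.
\end{equation*}
\end{lemma}

\begin{proof}
Use the parameters defined by $q$ for the first claim, and those defined by $q=1$ for the second.

The points $x$ with $\vert P(x) \vert \leq 5(k+1)$ contribute at most $10(k+1)^{2}N$. Suppose that $\vert P(x) \vert > 5(k+1)$. Let $s$ be the least scale at which $A = [x]_{s,Y}$ has weight at least $M$. The clusters $S_{z} = [x]_{s,Y-z}$ with $z \in P(x)$ have weight at most $4M/5 \leq 4w(A)/5$. By averaging, there is a point $v \in A$ for which the set
\begin{equation*}
  P' = \{z \in P(x) : v \notin S_{z}\}
\end{equation*}
has at least $\vert P(x) \vert/5$ elements. Some member $z$ of $P'$ does not support $x$, so that $x \in S_{z}$, and $w(x) \leq M$.

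Choose a path from $x$ to $v$ in $A$. Let $u$ be its last vertex in the union of the sets $S_{z}$ with $z \in P'$, and suppose that $u$ is in $S=S_{z_{0}}$, where $z_{0} \in P'$. If $z \in P'$ and $u \in S_{z}$, then $z$ supports the next vertex of the path. There are at most $k+1$ such points. All other members of $P'$ separate $x,u$ in the cluster $S$ of $Y' = Y - z_{0}$. Thus
\begin{equation}\label{eq 7}
  \vert P(x) \vert \leq 5(k+1+J),
\end{equation}
where $J$ is the number of points of $Y'$ which separate $x,u$ in $S$.

Let $R$ be the footprint of $S$ for $Y'$. It contains $z_{0}$ by F3), because $S \ne A$. Say that $x$ is {\it exceptional} if $\vert R \vert > K$, or if $S$ determines a $q$-bad or wild state of $Y'$.
\smallskip

\noindent
1)\ We first bound the contribution of the exceptional points. The cluster $A$ has a connected subset which contains $x$, has at most $\lceil M \rceil$ points, and has weight at least $M$. Every member of $P(x)$ supports one of these points, so that
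\begin{equation*}
  w(x)\vert P(x) \vert \leq M(k+1)\lceil M \rceil \leq K.
\end{equation*}

If $\rho = \vert R \vert > K$, then $\vert Y' \cap R \vert \leq (k+1)M \leq \rho/4$ by F2), (\ref{eq 4}) and (\ref{eq 6}). For given $x$ and $\rho$, this happens for a proportion at most $e^{-\rho/8}$ of the subsets $Y'$, by F4). Each of them leaves at most $\rho$ choices for $z_{0}$. The probability of this case is therefore at most $\sum_{\rho > K} \rho e^{-\rho/8} \leq C/K$, for each $x$.

A $q$-bad or wild state of $Y'$ leaves at most $K$ choices for $x$, and then at most $K$ choices for $z_{0}$, again by F4). By Lemma \ref{lem 10}, the expected number of points $x$ which arise in this way is at most $2NK^{-2}$. In all, the exceptional points contribute at most $CN$ to $\Sigma(M)$.
\smallskip

\noindent
2)\ Suppose that $x$ is not exceptional. By (\ref{eq 4}) and (\ref{eq 6}), the numbers $b_{c}=b_{c}(S)$ satisfy $b_{c} \leq M$ and
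\begin{equation*}
  \sum_{c} c\,b_{c} \leq 8^{j}(k+1)^{2}M \leq K.
\end{equation*}
In particular, only colours $c \leq K$ occur. By the Cauchy-Schwarz inequality,
\begin{equation*}
  \sum_{c} \sqrt{b_{c}} \leq \Big(\sum_{c} c\,b_{c}\Big)^{1/2}\Big(\sum_{c \leq K} \frac{1}{c}\Big)^{1/2} \leq 64(k+1)r^{2}\sqrt{M}.
\end{equation*}
The state of $S$ is neither $q$-bad nor wild, so $J \leq T\sum_{c}\sqrt{b_{c}}$. Here, $T = T_{q} \leq C_{q}r^{q+1}$ if (\ref{eq 5}) holds, while for the second claim
\begin{equation*}
  T = T_{1} + 240r^{2}D^{4}M^{3/8} \leq C(k+1)^{4}r^{6}M^{3/8}.
\end{equation*}
Both claims now follow from (\ref{eq 7}), since $w(Y) \leq 2(k+1)N$ and $r \leq C_{q}\log M$.
\end{proof}

\section{Sample pairs}

\begin{proof}[Proof of Theorem \ref{th 1}]
Let $\nu(Y)$ be the number of points $z \in Y$ such that $Y-z \subset Y$ is not exact. Write $\varepsilon$ for the coefficient of $t$ in either (\ref{eq 1}) or (\ref{eq 2}). We claim that, for suitable constants, a uniformly random subset $Y$ of a data set $U$ satisfies
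\begin{equation}\label{eq 8}
  \E\,\nu(Y) \leq \varepsilon \vert U \vert/2.
\end{equation}

Since $\nu(Y) \leq \vert U \vert$, we can assume that $m \geq \max(3,k+1,M_{q})$, where $q=1$ in the case of (\ref{eq 2}). By definition,
\begin{equation*}
  \E \sum_{z \in Y} \delta(z) = \int_{m}^{\infty} \Sigma(M)\,\frac{dM}{M^{2}}.
\end{equation*}
Lemmas \ref{lem 4} and \ref{lem 9} therefore give
\begin{equation*}
  \E\,\nu(Y) \leq C(k+1)^{2}\vert U \vert\sqrt{\log m/m} + 23\int_{m}^{\infty} \Sigma(M)\,\frac{dM}{M^{2}},
\end{equation*}
and (\ref{eq 8}) follows from Lemma \ref{lem 11}.

Suppose that $X \subset Y$ is a sample pair of the first kind, and let $X_{u}$ be the set of points of $U$ with label at most $u \leq 1/2$. Conditional on $X_{2u}$, the set $X_{u}$ is a uniformly random subset of $X_{2u}$. Thus $\E\,\nu(X_{u}) \leq \varepsilon u\vert U \vert$, by (\ref{eq 8}).

Add the points of $Y-X$ to $X$ in the order of their labels. If $X \subset Y$ is not exact, then one of these steps is not exact. The event that $X_{u}-z \subset X_{u} \cup \{z\}$ is not exact is independent of the label of $z$, and $z \in X_{u}$ with probability $u$. The expected number of steps which are not exact is therefore
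\begin{equation*}
  \int_{p}^{p'} \frac{\E\,\nu(X_{u})}{u}\,du \leq \varepsilon(p'-p)\vert U \vert = \varepsilon t.
\end{equation*}

Finally, suppose that $X$ and $Y-X$ are Poisson samples with mean sizes $a$ and $t$. Let $U$ be a Poisson sample with mean size $2(a+t)$, and put $p = a/(2a+2t)$ and $p'=1/2$. The resulting pair of the first kind has the distribution of $X \subset Y$. Apply the last inequality conditionally on $U$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th 2}]
Let $U$ consist of $g$ blocks of $2m$ points each. Distinct points have distance $1$ if they are in the same block, and distance $2$ otherwise. Take $p'=1/2$ and $p = 1/2 - t/(2mg)$, and let $g \to \infty$.

With probability tending to $1$, some block contains at least $m$ points of $X$. Since $m>k$, the leaves for $X$ and for $Y$ then correspond to the blocks which contain at least $m$ points of these sets. It follows that $\ell(Y) > \ell(X)$ if the $m$-th smallest label of some block lies in $(p,p']$.

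These labels are independent for different blocks, and their density at $1/2$ is
\begin{equation*}
  2m\binom{2m}{m}4^{-m} \geq \sqrt{m}.
\end{equation*}
The limiting probability that one of them lies in $(p,p']$ is therefore at least $1-e^{-t/(2\sqrt{m})}$.
\end{proof}

\noindent
{\bf Remarks}:\ 1)\ The example for Theorem \ref{th 2} creates a new leaf. It does not decide whether the exponent $1/2$ is optimal for the injectivity of $i$ alone. It also remains open whether the exponent $1/2$ can be combined with polynomial dependence on $k$ in all metric spaces.
\medskip

\noindent
2)\ Theorem \ref{th 1} is a statement about the condensed tree. A flat clustering which is selected from that tree by comparing scores, such as excess of mass, can still change when two scores are close.

\begin{thebibliography}{99}

\bibitem{AKN}
M. Aizenman, H. Kesten and C.M. Newman.
Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation.
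{\em Comm. Math. Phys.}, 111:505--531, 1987.

\bibitem{BL}
A.J. Blumberg and M. Lesnick.
Stability of 2-parameter persistent homology.
{\em Found. Comput. Math.}, 24:385--427, 2024.

\bibitem{CMS}
R.J.G.B. Campello, D. Moulavi and J. Sander.
Density-based clustering based on hierarchical density estimates.
In {\em Advances in Knowledge Discovery and Data Mining}, pages 160--172. Springer, 2013.

\bibitem{CM}
G. Carlsson and F. M\'emoli.
Characterization, stability and convergence of hierarchical clustering methods.
{\em J. Mach. Learn. Res.}, 11:1425--1470, 2010.

\bibitem{CS}
S. Chatterjee and S. Sen.
Minimal spanning trees and Stein's method.
{\em Ann. Appl. Probab.}, 27, 2017. arXiv:1307.1661.

\bibitem{CDKL}
K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg.
Consistent procedures for cluster tree estimation and pruning.
{\em IEEE Trans. Inform. Theory}, 60, 2014. arXiv:1406.1546.

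\bibitem{H}
T. Hutchcroft.
Locality of the critical probability for transitive graphs of exponential growth.
{\em Ann. Probab.}, 48, 2020. arXiv:1808.08940.

\bibitem{J}
J.F. Jardine.
Branch points and stability.
Preprint, arXiv, March 2020.

\bibitem{MRR}
A. Mazumder, A. Roy and P. Rathore.
On Hamming-Lipschitz type stability of the subdominant (minmax) ultrametric: theory and simple proofs.
Preprint, arXiv:2608.04014, 2026.

\bibitem{MH}
L. McInnes and J. Healy.
Accelerated hierarchical density clustering.
arXiv:1705.07321, 2017.

\bibitem{M}
M.V. Menshikov.
Coincidence of critical points in percolation problems.
{\em Soviet Math. Dokl.}, 33:856--859, 1986.

\bibitem{OS}
R. O'Donnell and R.A. Servedio.
Learning monotone decision trees in polynomial time.
{\em SIAM J. Comput.}, 37:827--844, 2007.

\bibitem{RSNW}
A. Rinaldo, A. Singh, R. Nugent and L. Wasserman.
Stability of density-based clustering.
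{\em J. Mach. Learn. Res.}, 13, 2012. arXiv:1011.2771.

\bibitem{RS}
A. Rolle and L. Scoccola.
Stable and consistent density-based clustering via multiparameter persistence.
{\em J. Mach. Learn. Res.}, 25(258):1--74, 2024.

\end{thebibliography}

\end{document}
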